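# Guided structure learning of Poisson DAGs without tail or faithfulness assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of a Poisson directed acyclic graph (DAG) on $p$ nodes when a topological ordering is available. Nguyen, Chiogna, Risso and Banzato proved consistency of a testing algorithm under faithfulness, eigenvalue and tail conditions. Their tail condition, like those in later finite-sample results, excludes every model with a positive edge coefficient. We give an algorithm that uses $O(p^2)$ tests and has a finite-sample guarantee for every Poisson DAG, including those with infinite means. We also determine the minimax sample size. If intercepts are bounded by $b$, edge coefficients have modulus in $[\beta,M]$, and each node has at most $a$ ancestors, then error probability $\delta$ requires, and is achieved with, $\exp(ae^{b+M})\beta^{-2}\log((p-a)/\delta)$ observations, up to factors depending only on $b$ and $M$.

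## 1. Introduction

Poisson DAGs describe directed interactions among counts, such as gene expression measurements. They admit both activation and inhibition, whereas the undirected Poisson model admits only inhibition. Pathway databases often supply an ordering of the variables, so that only the edges have to be learned.

Nguyen et al. (2022) address this problem with Or-PPGM, a PC-type algorithm that performs up to order $p^{m+2}$ Wald tests with conditioning sets of size at most $m$. Their Theorem 1 states consistency under faithfulness, bounds on coefficients and eigenvalues, and two tail conditions. It also requires each variable to be Poisson given every subset of its predecessors. The error bound in its proof contains the term $p^{m+2}n^{-2}$, so it permits only polynomial growth of $p$ with the sample size $n$.

Other guarantees cover larger graphs or unknown orderings. Nodewise lasso regressions can be analysed under irrepresentability and boundedness conditions (Li et al., 2015). Improving on Park and Raskutti (2015), Park and Park (2019) recover a graph of in-degree $d$ from order $d^2\log^9p$ observations, assuming incoherence and counts of logarithmic size. Deng et al. (2026) treat dense graphs under exponential tails, with $n$ of order $p^4$ up to logarithms. Song et al. (2026) select parents through ratios of probabilities at neighbouring counts, and prove consistency provided the resulting scores are consistently estimated. Lower bounds of order $d\log p$ are due to Ghoshal and Honorio (2017). As we show below, a single activating edge violates the tail conditions just mentioned.

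In this work we propose Or-AST (Oriented Ancestor Screening and Testing) and prove three results.

- Theorem 1 gives exact recovery with none of the above conditions. The sample size is logarithmic in $p$, and $O(p^2)$ tests suffice.
- Theorem 2 determines the minimax sample size under coefficient bounds, and shows that Or-AST attains it.
- Theorem 3 shows that, at bounded in-degree, the cost is governed by chains of activating edges.

Several ingredients have precedents. Testing a covariate by modelling its own conditional law is the idea of Robins et al. (1992) and Candès et al. (2018); here that law comes from the part of the graph already learned. Finding ancestors before parents appears, for interventional data, in Bello and Honorio (2018). Comparing conditional frequencies follows Bresler et al. (2013). Our likelihood bound adapts the method of Wong and Shen (1995), and Baraud and Chen (2020) give design-free bounds of this kind for $\rho$-estimators. Lemma 2 is a truncated form of the Hellinger chain inequality of Jayram (2009).

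Section 2 fixes notation and Section 3 describes the algorithm. Section 4 states the guarantees, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. Background on Poisson DAG models

Let $G$ be a DAG on $\{1,\dots,p\}$, $p\ge2$, labelled according to the given ordering. Write $pa(s)$, $ch(s)$ and $an(s)$ for the parents, children and proper ancestors of $s$, and put $pre(s)=\{1,\dots,s-1\}$. A set is *ancestral* if it contains the parents of its members. With $f(y;\lambda)=e^{-\lambda}\lambda^y/y!$, the model is
$$
P(x)=\prod_{s=1}^p f(x_s;\lambda_s(x)),\qquad 
\lambda_s(x)=\exp\Big\{\theta_{s0}+\sum_{t\in pa(s)}\theta_{st}x_t\Big\},\tag{1}
$$
where $\theta_{st}\neq0$ on edges. Nguyen et al. take $\theta_{s0}=0$. We observe $n\geq 2$ independent copies $X^{(1)},\dots,X^{(n)}$ of $X\sim P$, and abbreviate $\lambda_s(X)$ to $\lambda_s$.

The marginal law on an ancestral set $B$ is the product of the factors indexed by $B$. Let $t\in B$ and $U=ch(t)\cap B$. Given the other coordinates in $B$, the odds of $X_t=1$ against $X_t=0$ are therefore
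$$
r(x)=\lambda_t(x)\prod_{u\in U}\exp\big\{\theta_{ut}x_u-\lambda_u(x^{0})(e^{\theta_{ut}}-1)\big\},
$$
where $x^0$ is $x$ with $x_t$ set to zero. The residual
$$
\psi_{t,U}(x)=\mathbf 1\{x_t\le1\}\Big(x_t-\frac{r(x)}{1+r(x)}\Big)
$$
takes values in $[-1,1]$ and satisfies
$$
E[\psi_{t,U}(X)\mid X_{B\setminus\{t\}}]=0.\tag{2}
$$
It involves $D(t,U)=\sum_{u\in\{t\}\cup U}(|pa(u)|+1)$ parameters.

For an edge $t\to s$, put $U_{st}=ch(t)\cap an(s)$. We call $t$ a *terminal parent* of $s$ if $U_{st}=\emptyset$. A terminal parent has no descendant in $an(s)$.

## 3. The Or-AST algorithm

The effect of a terminal parent is monotone, and no other directed path can cancel it. The terminal parents therefore can be detected without faithfulness, and they determine $an(s)$. Each ancestor can then be tested given all the others.

Fix $\delta\in(0,1)$, and set $N=\lfloor n/2\rfloor$ and $\ell=\log(40p^2/\delta)$. To *fit* a node is to choose coefficients whose Poisson regression log-likelihood on the first $N$ observations is within $1$ of the supremum. We use a fixed measurable rule. Such coefficients exist even when the maximum likelihood estimate does not.

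**The residual test $\mathsf R(t,s,U)$.** Form $\hat\psi_{t,U}$ from the fitted coefficients, and let $R$ be the average of $\hat\psi_{t,U}(X)\mathbf 1\{X_s>0\}$ over the last $n-N$ observations. Reject if $|R|>134\,\varepsilon$, where
$$
\varepsilon^2=\{D(t,U)\log(9N)+\ell\}/N.
$$

**The zero-stratum test $\mathsf Z(t,s,K;l)$.** For $v=0,1$, let $n_v$ be the number of observations with $X_K=0$ and $X_t=v$. Let $\hat\mu_v$ be the fraction of these with $X_s>0$. Reject if $n_0,n_1\ge1$ and
$$
|\hat\mu_1-\hat\mu_0|>\sqrt{l/(2n_0)}+\sqrt{l/(2n_1)}.
$$

**Algorithm 1 (Or-AST).** The input consists of the data, the ordering, $\delta$, and a search level $m\ge0$. For $s=1,\dots,p$, perform the following steps, reading all graph relations from the graph already estimated on $pre(s)$.

1. *Screening.* Mark $t<s$ if $\mathsf R(t,s,\emptyset)$ rejects. Also mark it if $\mathsf Z(t,s,pa(t)\cup S;\ell+|S|\log p)$ rejects for some $S\subseteq pre(s)\setminus\{t\}$ that has at most $m$ elements and contains no descendant of $t$. Let $A$ consist of the marked nodes and their ancestors.
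2. *Selection.* For each $j\le|A|$, let $t$ be the $j$th smallest element of $A$ and put $\ell_{sj}=\log\{40j^2(p-s+1)^2/\delta\}$. Add $t\to s$ if $\mathsf R(t,s,ch(t)\cap A)$ or $\mathsf Z(t,s,A\setminus\{t\};\ell_{sj})$ rejects.
3. *Fitting.* Fit node $s$ on its selected parents.

Call the output $\hat G$. With $m=0$, the algorithm solves $p$ convex problems and performs at most $2p(p-1)$ tests, whatever the degrees of $G$.

## 4. Statistical guarantees

### 4.1 Assumptions

We first record what the earlier hypotheses exclude.

**Proposition 1.** *In model (1):*

1. *If $K\subseteq pre(s)$ and $pa(s)\not\subseteq K$, then $X_s$ given $X_K$ is not Poisson.*
2. *If some edge coefficient is positive, there are $s$ and $C$ such that $P(X_s\ge y)\ge\exp(-C\log y\,\log\log y)$ for all large $y$.*

By the first part, Poisson laws given all nonempty sets of predecessors leave $1\to2$ as the only possible edge. By the second, any fixed model with a positive edge violates Assumption 3 of Nguyen et al. and condition (A1) of Deng et al. It also has $\max_iX_s^{(i)}/\log n\to\infty$ in probability, contrary to the bounded sample assumption of Park and Park.

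Even first moments can fail. On the path $1\to2\to3$ with zero intercepts and both coefficients equal to $\theta>0$,
$$EX_3=E\exp\{(e^\theta-1)e^{\theta X_1}\}=\infty.$$

Our first theorem assumes only (1). For an edge $t\to s$, define
$$
Q_{st}=\sum_{u\in U_{st}}\lambda_u(\cosh\theta_{ut}-1),\qquad
\rho_{st}=E\big[\mathbf 1\{X_t=X_s=1\}\,e^{-Q_{st}}\big].
$$
Taking extrema over the edges, put
$$
\beta_0=\min\{1,\min|\theta_{st}|\},\qquad \rho=\min\rho_{st},\qquad D=\max D(t,U_{st}).
$$
The numbers $\beta_0$ and $\rho$ are always positive. None of the three depends on the chosen ordering, and the algorithm does not need to know them.

### 4.2 Consistency of the Or-AST algorithm

**Theorem 1.** *There is a universal constant $C$ such that, for every model (1), every topological ordering and every $m\ge0$, we have $P(\hat G=G)\ge1-\delta$ whenever*
$$
n\ \ge\ C\,\frac{D\log n+\log(p/\delta)}{\beta_0^2\,\rho^4}.
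$$
*If $G$ has no edges, no condition on $n$ is needed.*

**Proof.** See Appendix C.

Taking $\delta=n^{-2}$ shows that every fixed Poisson DAG is almost surely recovered for all large $n$. When $\beta_0^{-1}$, $\rho^{-1}$ and $D$ are bounded, $p$ may grow exponentially in $n$. If the skeleton is a forest of in-degree $d$, then $\rho_{st}=P(X_t=X_s=1)$ and $D\le d+1$, however large the hubs are.

More generally, $\rho$ stays away from zero over any family of models in which the variables $\log\lambda_s$ and $Q_{st}$ are uniformly tight. Indeed, tightness gives $P(X_t=1)\ge c_1>0$. Choose $L$ with $P(|\log\lambda_s|>L\text{ or }Q_{st}>L)\le c_1/2$. Then $\rho_{st}\ge \frac12c_1\exp(-2L-e^L)$. No rate of tail decay is involved.

### 4.3 Optimality

Fix $b\ge0$ and $M>0$, and put $\kappa=e^{b+M}$. For $0<\beta\le M$, consider models with
$$
|\theta_{s0}|\le b\ \text{ for all nodes},\qquad \beta\le|\theta_{st}|\le M\ \text{ for all edges}.\tag{3}
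$$
For a class $\mathcal P$ and $\delta\le1/4$, let $n^*(\mathcal P)$ be the least sample size at which some estimator, given the ordering, recovers $G$ with probability at least $1-\delta$ throughout $\mathcal P$.

**Theorem 2.** *Let $\mathcal P_a$ consist of the models satisfying (3) in which every node has at most $a$ ancestors. There are $c,C>0$, depending only on $b$ and $M$, such that for all $1\le a\le p-1$,*
$$
c\,\frac{e^{\kappa a}}{\beta^2}\log\frac{p-a}{\delta}\ \le\ n^*(\mathcal P_a)\ \le\ C\,\frac{e^{\kappa a}}{\beta^2}\log\frac{p-a}{\delta}.
$$
*Or-AST attains the upper bound whenever $m+1$ is at least the maximal in-degree. If $M>\log2$, it attains it with $m=0$.*

**Proof.** See Appendix D.

The case $b=0$, $a=p-1$ is the model of Nguyen et al. with only the bounds on the edge coefficients retained. For fixed $\beta$ and $M$, uniformly consistent recovery is then possible **if and only if** $n\exp(-pe^M)\to\infty$.

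Theorem 2 also bears on the sharpness of Theorem 1. For $a=1$, $b=0$ and $M=1$, the alternatives in the lower bound have $D=1$ and $\rho\ge e^{-3}$. Thus the term $\beta_0^{-2}\log(p/\delta)$ cannot be improved.

For sparse graphs, only some ancestors matter. Call $t$ a *positive ancestor* of $s$ if there is a directed path from $t$ to $s$ whose coefficients are all positive.

**Theorem 3.** *Let $\mathcal Q_{d,k}$ consist of the models satisfying (3) with in-degree at most $d$, where $d\ge1$, and at most $k$ positive ancestors per node. There are $c,C>0$, depending only on $b,M,d$, such that for $0\le k\le p/2-2$,*
$$
c\,e^{ck}\beta^{-2}\log(p/\delta)\ \le\ n^*(\mathcal Q_{d,k})\ \le\ C\,e^{Ck}\beta^{-2}\log(p/\delta).
$$
*If also $|U_{st}|\le d$ for all edges, Or-AST with $m=0$ succeeds with probability at least $1-\delta$ once $n\ge Ce^{Ck}\beta^{-2}\log(np/\delta)$.*

**Proof.** See Appendix E.

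For example, a path whose signs repeat the pattern $+,+,-$ has unbounded depth and infinite means. For fixed $\beta$, it is learned from $O(\log p)$ observations.

## 5. Conclusions and remarks

Given an ordering, a Poisson DAG can be learned without faithfulness, eigenvalue conditions or moments. The price of activation is that long activating chains make informative observations exponentially rare. Theorem 2 measures this price up to a constant factor.

The results concern a new algorithm and make no claim about Or-PPGM itself. They use the ordering, which several of the cited methods do not require. The thresholds are conservative, and we have not evaluated them numerically.

Three questions remain open. We do not know the best power of $\rho$ in Theorem 1. That theorem can also be weak when a parent of $s$ has many strongly affected children in $an(s)$; for fixed $d$ and $k$, Theorem 3 covers this case, but by exhaustive search. Finally, for $M\le\log2$, our proof gives only the exponent $2e^ba$ in place of $\kappa a$ when $m=0$.

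## Appendix

### A. Proof of Proposition 1

Since $P$ has full support, $\lambda_s$ is nondegenerate given $X_K$ when $pa(s)\not\subseteq K$. For $0\le z\le1$, we have $E[z^{X_s}\mid X_K]=E[e^{-(1-z)\lambda_s}\mid X_K]$. Uniqueness of Laplace transforms proves the first part.

For the second, let $s$ be the first node with a positive incoming coefficient $\theta_{st}$. Every earlier node $u$ has rate at most $e^{\theta_{u0}}$. Hence the event that $X_t=x$ and all other predecessors of $s$ vanish has probability at least $c^{x+1}/x!$ for some $c>0$. On this event, $\lambda_s=e^{\theta_{s0}+\theta_{st}x}$, which exceeds $2y$ for some $x=O(\log y)$. For large $y$, Chebyshev's inequality then gives $X_s\ge y$ with conditional probability at least $1/2$. ∎

### B. Auxiliary results

Put $h(\lambda,\lambda')=(\sqrt\lambda-\sqrt{\lambda'})^2/2$. Direct calculation gives
$$
\sqrt{f(y;\lambda)f(y;\lambda')}=e^{-h(\lambda,\lambda')}f(y;\sqrt{\lambda\lambda'}).\tag{4}
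$$
We use two standard facts. First, $k$ half-spaces in $\mathbb R^q$ produce at most $(k+1)^q$ membership patterns.

Second, consider a class of events with growth function $\mathcal S$, and the empirical measure $P_N$ of $N$ independent observations. The relative deviation inequality (Anthony and Shawe-Taylor, 1993; Boucheron et al., 2005, Theorem 5.1) states that
$$
\Pr\Big\{\sup_\Gamma\frac{P(\Gamma)-P_N(\Gamma)}{\sqrt{P(\Gamma)}}>\eta\Big\}\le4\mathcal S(2N)e^{-N\eta^2/4}.
$$
Consequently, with probability at least $1-4e^{-\ell}$, every event in the class satisfies
$$
P(\Gamma)\le2P_N(\Gamma)+4\{\log\mathcal S(2N)+\ell\}/N.\tag{5}
$$

**Lemma 1.** *Let $Y_i\sim\mathrm{Pois}(\lambda_i)$, $i\le N$, be independent, with $(\log\lambda_i)_i$ in a subspace $\mathcal L\subseteq\mathbb R^N$ of dimension $q\ge1$. Suppose that $\log\hat\lambda\in\mathcal L$ and that the likelihood of $\hat\lambda$ is at least $e^{-1}$ times that of $\lambda$. Then $W=\sum_ih(\hat\lambda_i,\lambda_i)$ satisfies $Ee^{W/2}\le(9N)^{3q}$.*

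*Proof.* Let $\nu_i=(\lambda_i\hat\lambda_i)^{1/2}$. By (4),
$$\prod_if(Y_i;\nu_i)\ge e^{W-1/2}\prod_if(Y_i;\lambda_i).$$
If $j-1\le W<j$ for an integer $j\geq1$, then $\nu$ belongs to
$$\mathcal B_j=\{\nu:\log\nu\in\mathcal L,\ \max_i|\sqrt{\nu_i}-\sqrt{\lambda_i}|\le\sqrt{2j}\}.$$
Therefore
$$
\Pr(j-1\le W<j)\le e^{3/2-j}\sum_{y}\sup_{\nu\in\mathcal B_j}\prod_if(y_i;\nu_i).
$$

Partition $\mathcal B_j$ by the values of $\lfloor N(\sqrt{\nu_i}-\sqrt{\lambda_i})\rfloor$. These values are determined by at most $N(2N\sqrt{2j}+1)$ half-space conditions on $\log\nu$. There are thus at most $(5N^2\sqrt j)^q$ cells.

Within a cell, each $\sqrt{\nu_i}$ lies in an interval $I$ of length at most $1/N$. Since
$$\sum_y|\partial_vf(y;v^2)|=\frac2v\sum_y|y-v^2|f(y;v^2)\le2,$$
we have $\sum_y\sup_{v\in I}f(y;v^2)\le1+2/N$. Each cell therefore contributes at most $e^2$, and
$$
Ee^{W/2}\le e^{7/2}(5N^2)^q\sum_{j\ge1}j^{q/2}e^{-j/2}.
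$$
Finally, $j^{q/2}e^{-j/4}\le q^{q/2}\le N^{q/2}$ and $\sum_{j\geq 1} e^{-j/4}\le4$. The bound is at most $133(5N^{5/2})^q\le(9N)^{3q}$. ∎

**Lemma 2.** *Obtain $\hat P$ from (1) by replacing each $\lambda_u$ with a positive function $\hat\lambda_u$ of the predecessors of $u$. Put $H=\sum_uh(\hat\lambda_u,\lambda_u)$ and $y=E_P\min(1,H)$. Then $\|P-\hat P\|_1\le22\sqrt y$.*

*Proof.* Let $\tilde\lambda_u=\hat\lambda_u$ if $\sum_{v\le u}h(\hat\lambda_v,\lambda_v)\le1$, and $\tilde\lambda_u=\lambda_u$ otherwise. Each $\tilde\lambda_u$ depends only on predecessors, so these rates define a law $\tilde P$. Moreover, $\tilde H=\sum_uh(\tilde\lambda_u,\lambda_u)\le\min(1,H)$.

Put $L=(\tilde P/P)^{1/2}$ and $z^2=E(L-1)^2$. By (4), $e^{\tilde H}(P\tilde P)^{1/2}$ is a probability mass function, so $E[Le^{\tilde H}]=1$. Hence
$$
z^2=2(1-EL)=2E[L(e^{\tilde H}-1)]\le4E[L\tilde H]\le4y+4z\sqrt y.
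$$
It follows that $z\le5\sqrt y$ and $\|P-\tilde P\|_1=E|L^2-1|\le2z\le10\sqrt y$.

The mass functions $\tilde P$ and $\hat P$ agree on $\{H\le1\}$. Thus
$$\|\tilde P-\hat P\|_1\le2\tilde P(H>1)\le2y+\|P-\tilde P\|_1.$$
The triangle inequality and $y\le1$ finish the proof. ∎

**Lemma 3.** *Let $B$ be ancestral, $t\in B$ and $U=ch(t)\cap B$. Suppose the nodes of $F=\{t\}\cup U$ are fitted on their true parents. Put $\gamma=E[\psi_{t,U}(X)\mathbf 1\{X_s>0\}]$. Then $|R-\gamma|\le134\,\varepsilon$ with probability at least $1-7e^{-\ell}$.*

*Proof.* Write $D'=D(t,U)$. Let $\hat P$ use the fitted rates on $F$ and the true rates elsewhere, and define $H$ as in Lemma 2.

Apply Lemma 1 to each $u\in F$, conditionally on the data for $pre(u)$. The error at node $u$ depends only on the data for nodes up to $u$. Successive conditioning, starting from the last node of $F$, therefore gives
$$
E\exp\Big\{\tfrac12\sum_{i\le N}H(X^{(i)})\Big\}\le(9N)^{3D'}.\tag{6}
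$$

To pass to the population, attach to each observation independent standard exponential variables $\xi_u$, $u\in F$. For candidate coefficients $\vartheta$, define
$$
\Gamma_\vartheta=\{(x,\xi):h(\lambda_u^\vartheta(x),\lambda_u(x))>\xi_u\text{ for some }u\in F\}.
$$
At a given point, the condition for $u$ is a union of at most two half-spaces in the coefficients of $u$. Hence $\mathcal S(2N)\le(4N+1)^{D'}\le(9N)^{D'}$.

Let $\hat\Gamma$ correspond to the fitted coefficients. Given the data, the augmented observations belong to $\hat\Gamma$ independently, with probabilities $1-e^{-H(X^{(i)})}\le H(X^{(i)})$. Since $e^{1/3}-1<1/2$, (6) gives $E\exp\{NP_N(\hat\Gamma)/3\}\le(9N)^{3D'}$. So, except with probability $e^{-\ell}$,
$$NP_N(\hat\Gamma)\le9D'\log(9N)+3\ell.$$
Combining this with (5), with probability at least $1-5e^{-\ell}$ we have $E_P(1-e^{-H})=P(\hat\Gamma)\le22\varepsilon^2$. Then $E_P\min(1,H)\le36\varepsilon^2$, and Lemma 2 yields $\|P-\hat P\|_1\le132\varepsilon$.

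Fix $x_{B\setminus\{t\}}$. Let $p_v$ and $\hat p_v$ be the marginal probabilities of this configuration together with $x_t=v$. Put $\sigma=p_1/(p_0+p_1)$ and define $\hat\sigma$ likewise. Then
$$
(p_0+p_1)|\sigma-\hat\sigma|=|(p_1-\hat p_1)(1-\hat\sigma)-(p_0-\hat p_0)\hat\sigma|\le|p_1-\hat p_1|+|p_0-\hat p_0|.
$$
Summing over configurations gives $E_P|\hat\psi_{t,U}-\psi_{t,U}|\le132\varepsilon$.

Finally, condition on the first $N$ observations. By Hoeffding's inequality, $R$ is within $\sqrt{2\ell/N}\le2\varepsilon$ of its conditional mean, except with probability $2e^{-\ell}$. ∎

For a zero-stratum test, define
$$\pi=\min_{v\in\{0,1\}}P(X_K=0,X_t=v),\qquad \mu_v=P(X_s>0\mid X_K=0,X_t=v),\qquad \Delta=|\mu_1-\mu_0|.$$

**Lemma 4.** *If $\Delta=0$, the test $\mathsf Z(t,s,K;l)$ rejects with probability at most $4e^{-l}$. If $n\pi\Delta^2>16l$, it fails to reject with probability at most $6e^{-l}$.*

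*Proof.* Condition on stratum membership. Hoeffding's inequality gives $|\hat\mu_v-\mu_v|\le\sqrt{l/(2n_v)}$ for all nonempty strata, except with probability $4e^{-l}$. This proves the first claim.

In the second case, Chernoff's inequality gives $n_0,n_1\ge n\pi/2$, except with probability $2e^{-n\pi/8}\le2e^{-l}$. The threshold is then at most $2\sqrt{l/(n\pi)}<\Delta/2$, so the test rejects. ∎

The *oracle tests* are those that Algorithm 1 performs when the graph on $pre(s)$ is correct and, in Step 2, $A=an(s)$. They form a nonrandom list. Call an oracle test *null* if $\gamma=0$ or $\Delta=0$, according to its type. Call it *strong* if $|\gamma|>268\varepsilon$ or $n\pi\Delta^2>16l$, respectively.

**Lemma 5.** *Suppose that every edge has a strong selection test and every terminal parent has a strong screening test. Then $P(\hat G=G)\ge1-\delta$.*

*Proof.* We have $\sum_Sp^{-|S|}\le(1+1/p)^p\le e$. By Lemmas 3 and 4, the probability that a null test rejects or a strong test fails to reject is at most
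$$
\frac{p^2}2(14+6e)e^{-\ell}+\frac{6\delta}{40}\Big(\sum_{j\ge1}j^{-2}\Big)^2<\delta.
$$
Exclude this event, and assume inductively that the graph on $pre(s)$ is correct.

If $t<s$ and $t\notin an(s)$, all its screening tests are null. For the residual test, apply (2) to the ancestral set consisting of $t$ and its non-descendants, which contains $s$. For the other tests, the local Markov property makes $X_t$ independent of $(X_S,X_s)$ given $X_{pa(t)}$.

Thus only ancestors are marked, and all terminal parents are marked. Starting from any ancestor, move to a child within $an(s)$ for as long as possible. This walk ends at a terminal parent, so $A=an(s)$.

If $t\in an(s)\setminus pa(s)$, both selection tests are null. For the residual test, apply (2) to $an(s)\cup\{s\}$. For the other, note that $A\setminus\{t\}\supseteq pa(s)$. Every parent has a strong selection test, so exactly $pa(s)$ is selected. ∎

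### C. Proof of Theorem 1

Fix an edge $t\to s$. Write $\theta=\theta_{st}$, $U=U_{st}$ and $Q=Q_{st}$, and let $r$ be the odds for $B=an(s)$. We show that
$$
|\gamma|\ge\beta_0\rho_{st}^2/2.\tag{7}
$$

Conditioning on $X_B$ gives $\gamma=E[\psi_{t,U}(1-e^{-\lambda_s})]$. By (2), we may subtract from $1-e^{-\lambda_s}$ its value at $X_t=0$. Hence
$$
\gamma=E\Big[\frac{\mathbf 1\{X_t=1\}}{1+r}\big(e^{-\lambda_se^{-\theta}}-e^{-\lambda_s}\big)\Big].
$$
The difference in parentheses always has the sign of $\theta$. If $\theta>0$, it is at least $\lambda_se^{-\lambda_s}(1-e^{-\beta_0})$. If $\theta<0$, its modulus is at least $e^{-\lambda_s}(1-e^{-\beta_0\lambda_s})$. Since $1-e^{-z}\ge z/(1+z)$, the modulus is in both cases at least $\beta_0\lambda_se^{-\lambda_s}/\{2(1+\lambda_s)\}$. With $I=\mathbf 1\{X_t=X_s=1\}$, we obtain
$$
|\gamma|\ge\frac{\beta_0}2\,E\Big[\frac I{(1+r)(1+\lambda_s)}\Big].\tag{8}
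$$

Define
$$\Lambda=\prod_{u\in U}\exp\{\theta_{ut}X_u-\lambda_u(e^{\theta_{ut}}-1)\}.$$
The Poisson moment generating function and successive conditioning give $E[\Lambda\mid X_1,\dots,X_t]=1$. On $\{X_t=1\}$, we have $r=\lambda_t\Lambda e^{2Q}$. Using $\lambda(1+\lambda)e^{-\lambda}\le1$ twice,
$$
E[I(1+r)(1+\lambda_s)e^{-2Q}]\le E[\mathbf 1\{X_t=1\}(1+\lambda_t\Lambda)]=E[\lambda_t(1+\lambda_t)e^{-\lambda_t}]\le1.
$$
By the Cauchy–Schwarz inequality, the expectation in (8) is at least $(E[Ie^{-Q}])^2=\rho_{st}^2$. This proves (7).

For a large universal $C$, the sample size condition now makes the residual selection test of every edge strong. For a terminal parent, the residual screening test is the same test. Lemma 5 completes the proof. ∎

### D. Proof of Theorem 2

Put $\kappa_0=e^b<\kappa$ and $c_0=\exp(-b-M-\kappa)$. For $|z|\le b+M$, both $\exp(-e^z)$ and $\exp(z-e^z)$ are at least $c_0$. By the mean value theorem, a zero-stratum test for an edge $t\to s$ satisfies
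$$
\Delta\ge c_0\beta\quad\text{whenever}\quad pa(s)\setminus\{t\}\subseteq K\subseteq pre(s)\setminus\{t\}.\tag{9}
$$

**Lemma 6.** *Assume (3). Let $T$ contain $t$, $pa(t)$, and all positive ancestors of its members. For $v=0,1$,*
$$
P(X_t=v,\,X_{T\setminus\{t\}}=0)\ge c_0\exp\{-\kappa_0|T|-(\kappa-\kappa_0)|T\cap ch(t)|\}.
$$
*If also $t\to s$ is an edge and $pa(s)\cup U_{st}\subseteq T\subseteq an(s)$, then $\rho_{st}\ge c_0^2\exp(-\kappa|T|\cosh M)$.*

*Proof.* Reveal all variables in order, and suppose the required values have occurred so far. Node $t$ has rate $e^{\theta_{t0}}$. Any other node of $T$ has rate at most $\kappa$ if it is a child of $t$, and at most $\kappa_0$ otherwise. Multiplying the conditional probabilities proves the first claim.

On the event with $v=1$, we have $Q_{st}\le\kappa|T|(\cosh M-1)$ and $P(X_s=1\mid X_{an(s)})\ge c_0$. This proves the second. ∎

**Upper bound.** Put $\ell_*=\log((p-a)/\delta)>1$, and let $n\ge Ce^{\kappa a}\beta^{-2}\ell_*$. We verify the conditions of Lemma 5.

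Let $a_s=|an(s)|$, and let the parent $t$ be the $j$th smallest ancestor of $s$. It has at most $a_s-j$ children in $an(s)$. By (9) and Lemma 6 with $T=an(s)$, its zero-stratum selection test satisfies
$$
n\pi\Delta^2\ge Cc_0^3\,\ell_*\exp\{\kappa(a-a_s)+(\kappa-\kappa_0)j\}.
$$
Since $p-s+1\le p-a_s\le(p-a)(1+a-a_s)$,
$$
\ell_{sj}\le\ell_*+\log40+2\log j+2\log(1+a-a_s).
$$
The test is therefore strong if $C$ is large enough in terms of $b$ and $M$.

Now let $t$ be a terminal parent. As $p\le(p-a)(1+a)$, screening tests with $|S|<a$ have $l\le C_1a^2\ell_*$ for a universal $C_1$.

If $m+1\ge|pa(s)|$, the choice $S=pa(s)\setminus\{t\}$ is allowed. By (9) and Lemma 6, it gives $\pi\Delta^2\ge c_0^3\beta^2e^{-\kappa_0a}$. This test is strong for large $C$, because $\kappa>\kappa_0$.

Consider instead $S=\emptyset$. Put $P_1=P(X_{pa(t)}=0)$ and $P_2=P(X_{an(s)\setminus\{t\}}=0)$. The set $an(s)\setminus\{t\}$ is ancestral, so $P_2\ge e^{-\kappa_0a}$. Given $X_{pa(t)}=0$, the variable $X_t$ is independent of $X_{an(s)\setminus\{t\}}$. With $\eta=\log\lambda_s-\theta_{st}X_t$, it follows that
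$$
\mu_1-\mu_0=E\big[\exp(-e^\eta)-\exp(-e^{\eta+\theta_{st}})\mid X_{pa(t)}=0\big].
$$
The integrand has constant sign, and its modulus is at least $c_0\beta$ when $X_{an(s)\setminus\{t\}}=0$. Thus $\Delta\ge c_0\beta P_2/P_1$. Also $\pi\ge c_0P_1$, so $\pi\Delta^2\ge c_0^3\beta^2e^{-2\kappa_0a}$. This test is strong for large $C$ when $\kappa>2\kappa_0$, that is, when $M>\log2$.

**Lower bound.** We use a standard testing argument. Suppose an estimator has error at most $\delta\leq 1/4$ under models $P^0,\dots,P^J$ with distinct graphs $G_0,\dots,G_J$. For some $j\ge1$, it outputs $G_j$ with probability at most $\delta/J$ under $P^0$. It does so with probability at least $1-\delta$ under $P^j$. The data processing inequality gives
$$
n\max_j\mathrm{KL}(P^j\|P^0)\ge(1-\delta)\log(J/\delta)-\log2\ge\tfrac14\log(J/\delta).\tag{10}
$$
We also use, for $z\ge0$,
$$
\mathrm{KL}\big(\mathrm{Pois}(\lambda e^{-z})\,\|\,\mathrm{Pois}(\lambda)\big)=\lambda(1-e^{-z}-ze^{-z})\le\lambda z^2/2.\tag{11}
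$$

Set all intercepts to $b$. In $P^0$, the nodes $1,\dots,a$ form a complete DAG with all coefficients $M$. Each of the other $J=p-a$ nodes has the single parent $a$, with coefficient $-M$; if $a=1$, these nodes are isolated instead. Obtain $P^j$ by adding the edge $1\to a+j$ with coefficient $-\beta$. All these models belong to $\mathcal P_a$.

Below, $C$ denotes constants depending only on $b$ and $M$. For $a=1$, (11) gives $\mathrm{KL}(P^j\|P^0)\le C\beta^2$. For $a\ge2$, it gives
$$
\mathrm{KL}(P^j\|P^0)\le\tfrac12\kappa_0\beta^2E[X_1^2e^{-MX_a}].
$$
Put $\omega=(1-e^{-M})/2$ and $\kappa'=(1-\omega)\kappa e^M=\kappa(1+e^M)/2>\kappa$. A doubly exponential decay is dominated by any geometric one, so
$$
E[e^{-MX_a}\mid X_1,\dots,X_{a-1}]=\exp\{-2\omega\kappa_0e^{M(X_1+\dots+X_{a-1})}\}\le C\omega^{X_2+\dots+X_{a-1}}.
$$

Condition on $X_1=x\ge1$. Each later variable in the block vanishes with conditional probability at most $e^{-\kappa}$. Once one of them is positive, all subsequent rates in the block are at least $\kappa e^M$. Each subsequent factor $\omega^{X_u}$ then has conditional mean at most $e^{-\kappa'}$. Splitting according to the first $i\in\{2,\dots,a-1\}$ with $X_i>0$, if there is one, gives
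$$
E[\omega^{X_2+\dots+X_{a-1}}\mid X_1=x]\le e^{-\kappa(a-2)}+\sum_{i=2}^{a-1}e^{-\kappa(i-2)-\kappa'(a-1-i)}\le Ce^{-\kappa a}.
$$
The value $X_1=0$ contributes nothing, and $EX_1^2=\kappa_0+\kappa_0^2$. Hence $\mathrm{KL}(P^j\|P^0)\le C\beta^2e^{-\kappa a}$, and (10) completes the proof. ∎

### E. Proof of Theorem 3

**Upper bounds.** Run $\mathsf Z(t,s,K;l)$ for all $t<s$ and all $K\subseteq pre(s)\setminus\{t\}$ with $|K|\le2d$, taking $l=\log(6p^{2d+2}/\delta)$. There are at most $p^{2d+2}$ tests. Accept a set $S\subseteq pre(s)$ with $|S|\le d$ if no test for $s$ with $K\supseteq S$ rejects. Estimate $pa(s)$ by a smallest accepted set, or by $\emptyset$ if there is none.

If $S\supseteq pa(s)$, all tests with $K\supseteq S$ have $\Delta=0$. Otherwise choose $t\in pa(s)\setminus S$ and $K=(S\cup pa(s))\setminus\{t\}$. Let $T$ consist of $K\cup\{t\}\cup pa(t)$ and their positive ancestors, so that $|T|\le3d(k+1)$. By (9) and Lemma 6,
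$$\pi\Delta^2\ge c_0^3\beta^2e^{-3d\kappa(k+1)}.$$
At the stated sample size, Lemma 4 shows that, with probability at least $1-\delta$, the accepted sets are exactly the candidate sets containing $pa(s)$, for every $s$.

Now suppose $|U_{st}|\le d$ for all edges. Apply the second part of Lemma 6 to the set consisting of $pa(s)\cup pa(t)\cup U_{st}$ and their positive ancestors. It gives $\rho\ge c_0^2\exp\{-3d\kappa(k+1)\cosh M\}$. Also $D\le(d+1)^2$ and $\beta_0\ge\beta/\max(1,M)$. The claim about Or-AST follows from Theorem 1.

**Lower bound.** Set all intercepts to zero. In $P^0$, take the path $1\to\dots\to k+1$ with coefficients $M$, followed by the edge $k+1\to k+2$ with coefficient $-M$. Leave the other $J=p-k-2\ge p/2$ nodes isolated. In $P^j$, make the $j$th isolated node a child of $k+2$, with coefficient $-\beta$. These models belong to $\mathcal Q_{d,k}$. Since $\lambda_{k+2}\le1$, (11) gives
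$$
\mathrm{KL}(P^j\|P^0)\le\tfrac12\beta^2EX_{k+2}^2\le\beta^2Ee^{-MX_{k+1}}.
$$

Choose an integer $x_0\geq0$ such that $(1-e^{-M})e^{Mx}\ge Mx+1$ for all $x\ge x_0$. Put $g(x)=\min\{1,e^{-M(x-x_0)}\}$, and let $Y\sim\mathrm{Pois}(e^{Mx})$. If $x\le x_0$, then $g(x)=1$, and monotonicity gives $Eg(Y)\le Eg(\mathrm{Pois}(1))<1$. If $x>x_0$, then
$$Eg(Y)\le e^{Mx_0}\exp\{-(1-e^{-M})e^{Mx}\}\le e^{-1}g(x).$$
So $Eg(Y)\le e^{-c}g(x)$ for all $x$, with $c=c(M)>0$. Iterating along the path yields $Ee^{-MX_{k+1}}\le Eg(X_{k+1})\le e^{-ck}$. The result follows from (10) and $\log(J/\delta)\ge\frac12\log(p/\delta)$. ∎
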